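\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=30mm,right=20mm,top=25mm,bottom=30mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}^d_0}
\newcommand{\DD}{\mathcal{D}^d_0}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\im}{\operatorname{im}}

\title{On the Existence of Negatively Dependent Scrambled Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
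\maketitle

\begin{abstract}
A random point set has correlation number one if any given points are at most as likely as independent points to all hit, or to all miss, a test set. Doerr and Gnewuch showed that scrambled $(t,m,d)$-nets can violate this property. We prove that the net structure is nevertheless compatible with it. In every prime power base $b$ and for all $d\ge2$ and $m$, there are abstract scrambled $(t,m,d)$-nets with correlation number exactly one. They have $t\le Cd$ if the test sets are the anchored boxes, and $t\le C(d+\log_b m)$ if they are the differences of anchored boxes. The constant $C$ is absolute but large, so the result concerns sample sizes at least exponential in $d$. For a fixed base and $m\ge d$, no net has a quality parameter of smaller order than $d$. In the same range, digital nets scrambled to full depth have correlation numbers that are doubly exponential in $d$.
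\end{abstract}

\section{Introduction}

Independent random points and $(t,m,d)$-nets have complementary strengths.
\begin{itemize}
\item For independent points, the number of points in a test set obeys the Chernoff--Hoeffding bounds, whatever the dimension and the size of the set.
\item For nets with $N$ points and fixed $t$, $d$ and base, the star discrepancy is of order $N^{-1}(\log N)^{d-1}$, see \cite{Nie92}.
\end{itemize}
Negative dependence has been proposed as a framework in which both can be had at once \cite{Lem18,GH21,WGH20}. We use the following measure of it, due to Doerr and Gnewuch \cite{DG21}.

\begin{definition}
Let $\CC$ be the family of anchored boxes $[0,\beta)$, $\beta\in[0,1]^d$, and let $\DD\supseteq\CC$ be the family of differences of two such boxes. Let $\X=(X_i)_{i=1}^N$ consist of uniformly distributed points in $[0,1)^d$. For $\mathcal S\in\{\CC,\DD\}$, the \emph{correlation number} $\gamma_{\mathcal S}(\X)$ is the least $\gamma\ge1$ such that
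\[
\PP(\forall i\in J: X_i\in S)\le\gamma\vol(S)^{|J|},\qquad
\PP(\forall i\in J: X_i\notin S)\le\gamma(1-\vol(S))^{|J|}
\]
for all $S\in\mathcal S$ and $J\subseteq[1..N]$.
\end{definition}

The case $\gamma=1$ is negative orthant dependence. In general the Chernoff--Hoeffding bounds hold with an additional factor $\gamma$, see \cite{PS97}. From this, Gnewuch and Hebbinghaus \cite{GH21} derived that the star discrepancy is at most $c\sqrt{d/N}$ with probability at least
\[
1-\gamma_{\DD}(\X)\exp\big(-(1.6741c^2-10.7042)d\big).
\]

Few sampling schemes are known to have small correlation numbers. Symmetrized stratified samples have $\gamma_{\DD}=1$ \cite{WGH20}. Latin hypercube samples have $\gamma_{\CC}=1$ and $\gamma_{\DD}\le e^d$ \cite{GH21}. For $d\ge2$ these are not low-discrepancy point sets: the expected star discrepancy has order $N^{-1/2}$ for Latin hypercube samples \cite{DDG18}, and at least $N^{-1/2-1/(2d)}$ for jittered samples \cite{Doe22}.

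For scrambled nets, the positive results we know of concern pairs of points. Wiart, Lemieux and Dong \cite{WLD21} proved that a scrambled digital net is pairwise negatively dependent on anchored boxes if and only if $t=0$. Doerr and Gnewuch \cite{DG21} introduced \emph{abstract scrambled nets}, which are defined by their properties and not by a scrambling procedure. They showed that every abstract scrambled $(0,2,3)$-net in base $2$ has $\gamma_{\DD}\ge(4/3)^3$.

This leaves the basic question open: can good nets be negatively dependent at all? Our main result says that they can.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for every prime power $b$ and all $d\ge2$, $m\ge1$.
\begin{itemize}
\item[(i)] For some $t\le Cd$ there is an abstract scrambled $(t,m,d)$-net $\X$ in base $b$ with $\gamma_{\CC}(\X)=1$.
\item[(ii)] For some $t\le C(d+\log_bm)$ there is an abstract scrambled $(t,m,d)$-net $\X$ in base $b$ with $\gamma_{\DD}(\X)=1$.
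\end{itemize}
\end{theorem}

The order $t=O(d)$ is that of the Niederreiter--Xing nets \cite{NX96}. In a fixed base it is optimal even for deterministic nets (Remark~\ref{rao}). Part~(i) attains it for all $m$, and part~(ii) for all $m\le b^d$. For fixed $b$ and $d$, every realization has star discrepancy $O(N^{-1}(\log N)^{d-1})$ in (i) and $O(N^{-1}(\log N)^{d-1+C})$ in (ii).

There are two limitations. We do not know whether the term $\log_b m$ is needed. Also, the theorem is not a practical recipe. Our proof gives $C=10^8$, and as long as the bounds permit $t=m$, independent points already satisfy it.

In Section~\ref{digital} we recall the definitions and show that the usual constructions are very far from negatively dependent. In Section~\ref{unions} we construct our point sets. They are unions of many random digital nets, conditioned on an event of probability close to one. Section~\ref{dependence} proves Theorem~\ref{main}. Roughly speaking, the correlations of few points are governed by a repulsion inside each of the small nets, and those of many points by the conditioning.

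Unions of randomly shifted structured point sets have been used for discrepancy bounds before, see \cite{DD26}. Our algebraic ingredient consists of Riemann--Roch spaces, as in \cite{NX96,RT97}.

\section{Scrambled Digital Nets}\label{digital}

This section explains why Theorem~\ref{main} calls for a new construction.

An \emph{elementary box} of \emph{shape} $\bk\in\mathbb N_0^d$ in base $b$ is a set $\prod_j[c_jb^{-k_j},(c_j+1)b^{-k_j})\subseteq[0,1)^d$ with integers $c_j$. Its \emph{order} is $|\bk|=k_1+\dots+k_d$. A \emph{$(t,m,d)$-net} is a family of $N=b^m$ points with exactly $b^t$ points in each elementary box of order $m-t$. It is \emph{digital} if its points are indexed by $\F_b^m$ and their digits, identified with elements of $\F_b$, are linear functions of the index. The elementary boxes of shape $(m-t,\dots,m-t)$ are the \emph{basic cubes}.

\begin{definition}[\cite{DG21}]\label{abstractnet}
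A random tuple $(X_i)_{i=1}^N$ is an \emph{abstract scrambled $(t,m,d)$-net} if
\begin{itemize}
\item[(i)] it is almost surely a $(t,m,d)$-net,
\item[(ii)] the basic cube containing $X_i$ is uniformly distributed for each $i$, and
\item[(iii)] given that $X_i$ lies in the basic cube $C_i$ for all $i\in J$, these points all lie in a measurable set $S$ with probability $\prod_{i\in J}\vol(S\cap C_i)/\vol(C_i)$.
\end{itemize}
\end{definition}

A \emph{scrambling of depth $s$} applies a permutation to each of the first $s$ digits of each coordinate. The permutation may depend on the earlier digits of that coordinate. Such a map permutes the elementary boxes of any shape in $[0..s]^d$. A \emph{digital shift} adds a fixed element of $\F_b$ at each position. In Owen's \emph{nested uniform scrambling} \cite{Owe95}, all permutations are independent and uniform.

Both lower bounds below use $J=[1..N]$, so they hold with or without symmetrization.

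\begin{proposition}\label{lower}
Let $P$ be a digital $(t,m,d)$-net in base $b$ that is not a $(t-1,m,d)$-net, where $t\ge1$. Let $\Y$ arise from $P$ by a random scrambling of depth at least $m$ that makes each point uniformly distributed. Then
\[
\gamma_{\CC}(\Y)\ge\tfrac12\exp(b^{t-1}).
\]
\end{proposition}

\begin{proof}
For some shape of order $m-t+1$, the linear map from the index to the corresponding leading digits is not onto. Each box of this shape therefore contains either no point or at least $b^t$ points, also after scrambling. The box at the origin contains $b^{t-1}$ points on average, so it is empty with probability at least $1/2$. For independent points this probability is at most $\exp(-b^{t-1})$.
\end{proof}

\begin{remark}\label{rao}
It is well known that $t$ must grow linearly in $d$. Concretely, every $(t,m,d)$-net with $m\ge d$ has $t\ge r:=\lfloor d/b^3\rfloor$. This is clear if $r=0$ or $m-t<2r$. Otherwise, take the points in an elementary box of order $m-t-2r$. Their next digits form an orthogonal array of strength $2r$, and Rao's bound \cite{Rao47} gives $b^{t+2r}\ge\binom dr\ge b^{3r}$. For fixed $b$ and $m\ge d$, the bound of Proposition~\ref{lower} is thus doubly exponential in $d$.
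\end{remark}

Passing to a large base with $t=0$ does not repair Owen's scrambling.

\begin{proposition}
Let $b$ be prime, let $\Y$ be a digital $(0,m,d)$-net in base $b$ after nested uniform scrambling, and let $3\le r\le\min\{m+1,d\}$. Then
\[
\ln\gamma_{\CC}(\Y)\ge\frac1b\Big(\frac{b-1}r\Big)^r-2b\ln b .
\]
\end{proposition}

For $m=2$ and $d=3$ the right side is $(1/27-o(1))N$ as $b\to\infty$. For Faure nets with $d=b\ge7$ and $m\ge d/2$, the choice $r=(d-1)/2$ again gives a doubly exponential correlation number.

\begin{proof}
Condition on the scrambling of the first $m+1-r$ digits of the first coordinate, and consider the $b^{r-1}$ points whose first coordinate is sent below $b^{r-1-m}$. Let $c_1$ be the next unscrambled digit of that coordinate, and let $c_2,\dots,c_r$ be the first unscrambled digits of the coordinates $2,\dots,r$. These digits satisfy a nontrivial relation $\sum_ja_jc_j=a_0$. Any $r-1$ of them take all possible values, so $a_1,\dots,a_r\neq0$.

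Let $\ell=\lceil(b-1)/r\rceil$. Define $A_j\subseteq\F_b$ by $a_1A_1=a_0+[1..\ell]$ and $a_jA_j=[0..\ell-1]$ for $j\ge2$. As $r(\ell-1)\le b-2$, the relation has no solution in $\prod_jA_j$. Since $r\le d\le b+1$ (see \cite{Nie92}), the $r$ relevant permutations map all $A_j$ onto $[0..\ell-1]$ with probability at least $b^{-\ell r}\ge b^{-2b}$. In that case a fixed anchored box of volume $\ell^r/(bN)$ is empty.
\end{proof}

\section{Unions of Random Digital Nets}\label{unions}

We now construct the point sets of Theorem~\ref{main}. We call the construction for part~(i) \emph{variant C} and the one for part~(ii) \emph{variant D}. Put $h=d$ in variant~C and $h=d+\lceil\log_bm\rceil$ in variant~D, and let
\[
u=200h,\quad Q=b^u,\quad T=Q^{30},\quad M=Q^{100},\quad K=M^{100},\quad \eps=10^{-5}.
\]
We often use $Q\ge(10^{20}b)^d$ to absorb constants and factors such as $5^d$ or $b^d$.

If $m\le2\cdot10^5u$, we take $t=m$ and independent points, and the theorem holds. From now on let $m>2\cdot10^5u$, and define $t$, $s$, $n$ by
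\[
b^t=KT,\qquad s=m-t,\qquad n=N/K=Tb^s .
\]
Then $t=10030u$ and $b^s\ge K^{10}$. Our point set will consist of $K$ blocks of $n$ points each.

\subsection{An algebraic net}

Let $V$ be an $\F_b$-vector space with $d$ linear maps that assign digit sequences to its elements. We write $V_\bk$ for the subspace on which the first $k_j$ digits of the $j$th sequence vanish for all $j$. Parts (a) and (b) of the next lemma are standard. Part~(c) lets us handle all shapes with a union bound whose size is at most $Q$.

\begin{lemma}\label{alg}
Let $v_0\ge u$, and let $v-v_0\le10^6u$ be a positive multiple of $50$. There are such a space $V$ of dimension $v$ and a linear surjection $\pi:V\to\Omega$, with kernel $W$ of dimension $v_0$, that satisfy the following.
\begin{itemize}
\item[(a)] $\dim V_\bk=v-|\bk|$ if $|\bk|\le v-u$.
\item[(b)] $\dim(W\cap V_\bk)=v_0-|\bk|$ if $|\bk|\le v_0-u$, and $W\cap V_\bk=\{0\}$ if $|\bk|\ge v_0+u$.
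\item[(c)] For each $\ell$, there are at most $Q$ different spaces $\pi(V_\bk)$ with $|\bk|=\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
We use standard facts on function fields from \cite{Sti09}. Let $q=b^{50}$. The tower $\mathcal F_1\subset\mathcal F_2\subset\cdots$ over $\F_q$ of Garcia and Stichtenoth \cite{GS96} starts with a rational field and has Galois steps of degree $\sqrt q$. The field $\mathcal F_i$ has genus at most $q^{i/2}$ and at least $(\sqrt q-1)q^{i/2}$ rational places.

As in \cite{Bal03}, we also use the intermediate fields. Passing to a subfield of index $a$ divides the number of rational places by at most $a$, and by the Hurwitz formula the new genus $g'$ satisfies $g'-1\le(g-1)/a$. So for every power $x$ of the characteristic there is a field of genus at most $x$ with at least $(\sqrt q-1)x$ rational places; for $x\le\sqrt q$ take $\mathcal F_1$. The largest such $x\le h$ gives a field of genus $g\le h$ with at least $10^7h$ rational places. Choose distinct rational places $P_0,\dots,P_d$ and $P'_l$, $1\le l\le(v-v_0)/50$.

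Assume first that $50$ divides $v$. Let $G$ be the multiple of $P_0$ with $\deg G+1-g=v/50$, and let $G'=G-\sum_lP_l'$. Let $V=\mathcal L(G)$, and let $\pi$ be evaluation at the places $P'_l$. Then $W=\mathcal L(G')$, and the Riemann--Roch theorem gives the required dimensions. The $j$th digit sequence of $f\in V$ is its power series expansion at $P_j$, each coefficient being written as $50$ digits in a fixed basis of $\F_q$ over $\F_b$.

Let $G^*\in\{G,G'\}$. The first $\lceil k_j/50\rceil$ coefficients at the places $P_j$ take all values on $\mathcal L(G^*)$ if $\deg G^*-\sum_j\lceil k_j/50\rceil\ge2g-1$. Moreover, $\mathcal L(G^*)\cap V_\bk=\{0\}$ if $\sum_j\lfloor k_j/50\rfloor>\deg G^*$. Since $50(d+g)\le u$, this proves (a) and (b).

The vectors $\mathbf a\in\mathbb Z^d$ for which $\sum_ja_jP_j$ is principal form a subgroup of the lattice of vectors with sum zero. Its index is at most the class number, which is at most $(1+\sqrt q)^{2g}$. Let $z$ have divisor $\sum_ja_jP_j$. Then $z^{q-1}$ has value $1$ at every $P_l'$ and leading coefficient $1$ at every $P_j$. Multiplication by $z^{q-1}$ therefore maps $V_\bk$ onto $V_{\bk+50(q-1)\mathbf a}$, whenever both indices are non-negative, and it does not change $\pi$. The number of spaces in (c) is thus at most $(1+\sqrt q)^{2g}(50q)^d\le q^{4h}=Q$.

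For general $v$, increase $v$ and $v_0$ by some $k<50$ to reach multiples of $50$. Then pass to $V_{(k,0,\dots,0)}$ and delete the first $k$ digits of the first sequence.
\end{proof}

We apply the lemma with $|V|=K^{20}n$ and $v_0=s-40u$. Then $|W|=Q^{-70}n$ and $|\Omega|=Q^{70}K^{20}$. By (b), $\pi$ is injective on $V_\bk$ if $|\bk|\ge s-39u$. Together with (a), this gives
\begin{equation}\label{density}
\frac{|\pi(V_\bk)|}{|\Omega|}=Q^{-70}nb^{-|\bk|}=Q^{-40}b^{s-|\bk|}\qquad\text{for } s\le|\bk|\le v-u.
\end{equation}

The first $s$ digits of each sequence assign a basic cube to every $f\in V$. We call an axis-parallel box a \emph{grid box} if it is a union of basic cubes. The elements of $V$ assigned to an elementary grid box of shape $\bk$, if there are any, form a coset of $V_\bk$. This remains true after any scrambling of depth $s$.

\subsection{Random blocks}

We call a linear map $L:\F_b^{70u}\to\Omega$ \emph{admissible} if
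\begin{itemize}
\item[(A1)] $\im L+\pi(V_\bk)=\Omega$ whenever $|\bk|=s$, and
\item[(A2)] $Ly\notin\pi(V_\bk)$ whenever $y\ne0$ and $|\bk|=s+90u$.
\end{itemize}
In particular, $L$ is injective. Choose an admissible $L$ and an element $\omega_0\in\Omega$ independently and uniformly, and put $\omega_y=\omega_0+Ly$. The union of the $Q^{70}$ fibres $\pi^{-1}(\omega_y)$ is called a \emph{block}. It has $n$ elements.

\begin{lemma}\label{block}
Admissible maps exist, and the following holds.
\begin{itemize}
\item[(i)] A block has exactly $T$ elements in each elementary box of order $s$, and at most one in each elementary grid box of order at least $s+90u$.
\item[(ii)] For $y\ne y'$, the density of $(\omega_y,\omega_{y'})$ with respect to the uniform distribution on $\Omega^2$ is at most $1+2Q^{-29}$.
\item[(iii)] Let $y\ne y'$, and let $F:\Omega\to[0,\infty)$ have average $\bar F$. Then
\[
\E F(\omega_y)F(\omega_{y'})\le(1+4Q^{-58})\bar F^2 .
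\]
If $F$ is supported on at most $Q^{10}$ cosets of spaces $\pi(V_\bk)$ with $|\bk|=s$, then the factor $1+4Q^{-58}$ can be replaced by $1-\frac12Q^{-50}$.
\end{itemize}
\end{lemma}

\begin{proof}
By (A1), the $\omega_y$ are evenly distributed over the cosets of $\pi(V_\bk)$ when $|\bk|=s$. With \eqref{density} this gives the first claim of (i). The second follows from (A2) for elements of different fibres, and from Lemma~\ref{alg}(b) for elements of the same fibre.

Let $\mathcal H$ be the set of hyperplanes of $\Omega$ that contain some $\pi(V_\bk)$ with $|\bk|=s$. Condition (A1) says that no $H\in\mathcal H$ contains $\im L$. By Lemma~\ref{alg}(c) and \eqref{density}, the number $a=Q^{-70}|\mathcal H|$ is at most $Q^{-29}/(b-1)$. A uniformly random linear map violates (A1) with probability at most $a$. It violates (A2) with probability at most $Q^{70}\cdot Q\cdot Q^{-130}$. So it is admissible with probability $p\ge1-a-Q^{-59}$. The density in (ii) is
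\[
p^{-1}\,\PP\big(L\text{ admissible}\mid L(y-y')=\omega-\omega'\big)\le p^{-1},
\]
where $L$ is a uniformly random linear map. This proves (ii).

Given $L(y-y')=\omega$, the events $\{\im L\subseteq H\}$ are pairwise independent and have probabilities $bQ^{-70}\mathbf 1_H(\omega)$. These sum to $a+Q^{-70}\kappa(\omega)\le2Q^{-29}$, where
\[
\kappa=\sum_{H\in\mathcal H}(b\mathbf 1_H-1).
\]
By Bonferroni's inequality, none of the events occurs with probability at most $1-a-Q^{-70}\kappa(\omega)+2Q^{-58}$. The density is therefore at most
\[
1+4Q^{-58}-p^{-1}Q^{-70}\kappa(\omega-\omega').
\]

For a subspace $U$, let $F_U$ be obtained by averaging $F$ over the cosets of $U$. The average of $F(\omega)F(\omega')\kappa(\omega-\omega')$ over $\Omega^2$ equals $\sum_{H\in\mathcal H}\operatorname{Var}(F_H)\ge0$. This gives the first bound in (iii).

Under the support assumption, one coset of some $U=\pi(V_\bk)$ with $|\bk|=s$ carries at least the fraction $Q^{-10}$ of the mass of $F$. As $U$ has index $Q^{40}$, we get $\operatorname{Var}(F_U)\ge(Q^{20}-1)\bar F^2$. Every nontrivial additive character of $\Omega/U$ is trivial on exactly one hyperplane. Parseval's identity thus gives $\operatorname{Var}(F_U)=\sum_{H\supseteq U}\operatorname{Var}(F_H)$, and the second bound follows.
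\end{proof}

\subsection{The point set}

We first perform the following \emph{unconditioned experiment}.
\begin{enumerate}
\item Draw $K$ independent blocks.
\item In variant~C, apply one uniformly random digital shift of depth $s$ to all blocks. In variant~D, apply an independent nested uniform scrambling of depth $s$ to each block.
\item For each element of each block, place a point independently and uniformly in its scrambled basic cube. Label the $N$ points in uniformly random order.
\end{enumerate}
The \emph{error} of a set $R$ with respect to $N'$ points is the absolute difference between $N'\vol(R)$ and the number of points in $R$. Let $\mathcal G$ be the event that
\begin{itemize}
\item[(G1)] every elementary grid box of order at most $m$ has error at most $Q\sqrt{KT}$, and
\item[(G2)] in variant~C, no elementary grid box of volume at most $K^{-11}/n$ contains two points.
\end{itemize}
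We define $\X$ as the outcome of the experiment conditioned on $\mathcal G$.

\begin{proposition}\label{good}
The event $\mathcal G$ has probability at least $1-K^{-8}$, and $\X$ is an exchangeable abstract scrambled $(t,m,d)$-net.
\end{proposition}

\begin{proof}
Fix the scramblings. Boxes of order at most $s$ have error zero. Let $E$ be an elementary grid box with shape $\bk$, where $s<|\bk|\le m$. The number of points of a block in $E$ is the number of $y$ for which $\omega_y$ lies in a certain coset of $\pi(V_\bk)$. It is at most $T$, and by \eqref{density} it has mean $n\vol(E)$. By Lemma~\ref{block}(iii), its variance is at most $T+4Q^{-58}T^2\le2T$. By Bernstein's inequality, $E$ violates (G1) with probability at most $2e^{-Q^2/5}$.

In variant~D there are at most $(2b^s)^d\le e^Q$ such boxes. In variant~C the coset is the same for all blocks. There it suffices to take a union bound over the cosets, and by Lemma~\ref{alg}(c) there are at most $tQ|\Omega|\le e^Q$ of them.

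Points of the same block cannot violate (G2). If points of different blocks do, the difference of their images under $\pi$ lies in some $\pi(V_\bk)$ with $b^{|\bk|}=K^{11}n$. There are at most $K^2Q^{140}$ such differences, and each is uniformly distributed. By Lemma~\ref{alg}(c) and \eqref{density}, (G2) fails with probability at most $Q^{71}K^{-9}$. This proves the first claim.

Lemma~\ref{block}(i) gives the net property. Both the law of the experiment and the event $\mathcal G$ are invariant under applying a fixed digital shift to all points. This yields (ii) of Definition~\ref{abstractnet}. Finally, $\mathcal G$ depends only on the multiset of basic cubes, which yields (iii) and exchangeability.
\end{proof}

We need a version of the usual decomposition into elementary boxes that depends on the volume of the box and not on $m$.

\begin{lemma}\label{disc}
Consider $N'=b^{m'}$ points for which all elementary grid boxes of order at most $m'$ have error at most $\Delta$, where $\Delta\ge1$. Then every grid box $R$ has error at most $Q\Delta(1+N'\vol(R))^\eps$.
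\end{lemma}

\begin{proof}
Let $R=\prod_jI_j$, and let $\ell_j\le s$ be minimal with $b^{-\ell_j}\le|I_j|$. Put $\ell=\sum_j\ell_j$ and $r=\max\{0,m'-\ell\}$, so that $b^r\le1+N'\vol(R)$. Call an elementary interval with order in $[\ell_j..s]$ \emph{special} for $I_j$ if it is a maximal elementary subinterval of $I_j$, or if it meets both $I_j$ and its complement. There are at most $2b$ special intervals of each order. Hence at most $A=(2b)^d\binom{r+d}d$ products of special intervals have order at most $\ell+r$.

The box $R$ is the disjoint union of the products of maximal intervals. Those of order at most $m'$ contribute an error of at most $A\Delta$. Each of the others lies in a product of special intervals of order $\ell+r\ge m'$. Their union is therefore covered by $A$ elementary grid boxes of order $m'$, and it has error at most $A(1+\Delta)$. Finally, $\binom{r+d}d\le(1-2^{-\eps})^{-d-1}2^{\eps r}$ shows that $3A\le Qb^{\eps r}$.
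\end{proof}

The lemma applies to $\X$ with $\Delta=Q\sqrt{KT}$. By Lemma~\ref{alg}(a), it also applies to the whole space $V$, after any scrambling, with $\Delta=Q$.

\section{Negative Dependence}\label{dependence}

It remains to compute the correlation number of $\X$. Fix $D=[0,\beta)\setminus[0,\alpha)$ with $\alpha\le\beta$ coordinatewise, where $\alpha=0$ in variant~C. Let $S$ be $D$ or its complement, chosen such that $\lambda:=\vol(S)\le1/2$. We may assume $\lambda>0$. Put
\[
\mu=n\lambda,\qquad \nu=N\lambda=K\mu,
\]
and let $Z$ be the number of points in $S$. Write $(z)_k=z(z-1)\cdots(z-k+1)$. By exchangeability, Theorem~\ref{main} follows if, for $2\le k\le N$,
\begin{align}
\PP(X_1,\dots,X_k\in S)&=\E(Z)_k/(N)_k\le\lambda^k,\label{U}\\
\PP(X_1,\dots,X_k\notin S)&=\E(N-Z)_k/(N)_k\le(1-\lambda)^k.\label{L}
\end{align}

Let $\varphi(x)$ be the fraction of the basic cube of $x$ that belongs to $S$. Given the basic cubes of all points, the events $\{X_i\in S\}$ are independent and have probabilities $\varphi(X_i)$. Put $\bar Z=\sum_i\varphi(X_i)$.

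In coordinate $j$, the basic intervals containing $\alpha_j$ and $\beta_j$ cut $[0,1)$ into at most five parts. The unit cube thus splits into at most $5^d$ grid boxes on which $\varphi$ is constant. We call those with $\varphi>0$ \emph{cells}. Applying Lemma~\ref{disc} to each cell and using $\varphi\le\varphi^\eps$, we obtain
\begin{equation}\label{zbar}
|\bar Z-\nu|\le Q^3\sqrt{KT}\,(1+\nu)^\eps .
\end{equation}

\subsection{Large test sets}

\begin{proposition}\label{large}
If $\mu\ge Q^8T$, then \eqref{U} and \eqref{L} hold.
\end{proposition}

\begin{proof}
We have $\E\bar Z=\nu$. The points with $0<\varphi(X_i)<1$ lie in at most $2d$ slabs of width $b^{-s}$, so there are at most $2dKT$ of them. Applying Hoeffding's lemma first given the basic cubes, and then to $\bar Z$, we get
\[
\E e^{\theta(Z-\nu)}\le e^{w\theta^2/2}\quad(\theta\in\mathbb R),\qquad w=2Q^6KT(1+\nu)^{2\eps}.
\]
The ratio $w/\nu$ decreases in $\nu$ and is below $1/32$ at $\nu=Q^8KT$. Hence $w\le N\lambda(1-\lambda)/16$. For $Z\ge k$, the inequality $1+x\le e^x$ gives
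\[
\frac{(Z)_k}{(N)_k}\le\prod_{i=0}^{k-1}\frac{Z-i/2}{N-i/2}
\le\lambda^k\exp\Big(\theta(Z-\nu)-\frac{(1-\lambda)k(k-1)}{4\lambda N}\Big),
\]
where $\theta=\sum_{i<k}\frac1{\lambda(N-i/2)}\le\frac{2k}{\lambda N}$. The final bound is trivial for $Z<k$. Since $w\theta^2/2\le(1-\lambda)k^2/(8\lambda N)$ and $k\ge2$, we obtain \eqref{U}. The same computation with $N-Z$ and $1-\lambda$ gives \eqref{L}.
\end{proof}

\subsection{Small test sets and a single block}

From now on let $\mu<Q^8T$. Then $\lambda<Q^8b^{-s}$, so
\begin{equation}\label{tiny}
\lambda\le K^{-9}\qquad\text{and}\qquad N\lambda^2\le K^{-8}.
\end{equation}
The set $S$ is a union of at most $d+1$ boxes. Any box can be covered by $2^d$ elementary boxes, each with at most $b^d$ times its volume. Consequently $S$, and with it the support of $\varphi$, is covered by at most $Q^{10}$ elementary boxes of order $s$. In particular, each block has at most $Q^{40}$ points in this support.

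Let $Y$ be the number of points of one block in $S$. We write $\E_0$ for the expectation in the unconditioned experiment. In variant~C we also fix the shift arbitrarily. Under $\E_0$ the $K$ blocks are then independent and identically distributed in both variants.

\begin{lemma}\label{moments}
Either $Z\le1$ holds on $\mathcal G$, or
\begin{gather}
\mu-K^{-8}\le\E_0Y\le(1+K^{-8})\mu,\label{m1}\\
\E_0(Y)_2\le(1-1/M)\mu^2,\label{m2}\\
\E_0(Y)_r\le(M\mu)^r\quad\text{for all }r\ge1.\label{m3}
\end{gather}
\end{lemma}

\begin{proof}
Fix the scrambling of the block, and write $\varphi(f)$ for the value of $\varphi$ on the scrambled cube of $f\in V$. Let $\psi$ agree with $\varphi$ on some cells and vanish elsewhere. The expected sum of $\psi$ over the block is
\[
\mu_\psi:=K^{-20}\sum_{f\in V}\psi(f).
\]
Lemma~\ref{block}(iii), applied to $F(\omega)=\sum_{\pi(f)=\omega}\psi(f)$, shows that
\begin{equation}\label{fibres}
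\E\sum_{\pi(f)\ne\pi(f')}\psi(f)\psi(f')\le\big(1-\tfrac12Q^{-50}\big)\mu_\psi^2,
\end{equation}
where $f,f'$ run through the block and the expectation is over the block only. By Lemma~\ref{disc}, every cell $R$ satisfies
\begin{equation}\label{cell}
\big|K^{-20}\,\#\{f\in V: f\text{ is sent to }R\}-n\vol(R)\big|\le Q^5K^{-20}.
\end{equation}
This already gives the lower bound in \eqref{m1}.

We will use that a sum $Y'$ of independent indicators satisfies $\E(Y')_r\le(\E Y')^r$. When $S=D$, we let $E$ be the smallest elementary grid box containing $[0,\beta)$, and we denote its shape by $\bk$.

\medskip\noindent
\emph{Variant C with $S=[0,\beta)$.} If $\vol(E)\le K^{-11}/n$, then $Z\le1$ by (G2). Assume the contrary. Let $B$ arise from $S$ by extending all sides shorter than $b^{-s}$ to length $b^{-s}$. This only multiplies $\varphi$ by a constant, and $n\vol(B)\ge b^{-d}K^{-11}$. Hence \eqref{cell} gives $\mu_\varphi\le(1+K^{-8})\mu$, which is \eqref{m1}.

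We have $\vol(E)\le b^d\vol(B)\le Q^{11}b^{-s}$, so no fibre has two elements in $E$. Thus \eqref{fibres} gives \eqref{m2}.

If $|\bk|\ge s+90u$, then $Y\le1$ and \eqref{m3} holds. Otherwise $n\vol(E)\ge T^{-2}$, and the block has at most $T^3n\vol(E)$ points in $E$. As $\varphi\le\lambda/\vol(B)$, the mean of $Y$ given the basic cubes is at most $T^3b^d\mu$. This proves \eqref{m3}.

\medskip\noindent
\emph{Variant C with $S$ the complement of $[0,\beta)$.} Let $Y^+\ge Y$ count the pairs $(x,j)$ for which $x$ is a point of the block and $x_j\ge\beta_j$. Given the basic cubes, $Y^+$ is a sum of at most $dQ^{40}$ independent indicators. By Lemma~\ref{block}(i), its conditional mean is
\[
\mu^+=n\sum_j(1-\beta_j)\le-n\ln(1-\lambda)\le(1+K^{-8})\mu.
\]
By the Cauchy--Schwarz inequality, $\E_0(Y^+)_2\le(1-d^{-1}Q^{-40})(\mu^+)^2$. All three claims follow.

\medskip\noindent
\emph{Variant D: the first two moments.} Here $\E_0Y=\mu$. Say that a pair has \emph{type} $\bi\in[0..s]^d$ if, among the first $s$ digits of coordinate $j$, the longest common prefix has length $i_j$ for each $j$. Let $\Pi_\bi\subseteq[0,1)^{2d}$ be the set of pairs of this type. Then $\vol(\Pi_\bi)\ge2^{-d}b^{-|\bi|}$. Two distinct elements of a block that have type $\bi$ yield a pair of points that is uniformly distributed in $\Pi_\bi$.

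A block has no such pairs if $|\bi|\ge s+90u$. For the other types, $V$ has exactly $|V|^2\vol(\Pi_\bi)$ ordered pairs, by Lemma~\ref{alg}(a). By Lemma~\ref{block}(ii), the block has on average at most $(1+2Q^{-29})n^2\vol(\Pi_\bi)$ ordered pairs of type $\bi$ from different fibres. By Lemma~\ref{alg}(b), the number of such pairs from the same fibre is at most
\begin{equation}\label{same}
n(|W\cap V_\bi|-1)\le nQ^2|W|b^{-|\bi|}\le Q^{-67}n^2\vol(\Pi_\bi).
\end{equation}
So the ordered pairs of distinct points of a block have an intensity $\varrho(x,x')\le(1+3Q^{-29})n^2$. It vanishes when $x$ and $x'$ share an elementary grid box of order $s+90u$.

Put $\langle\psi,\psi'\rangle=\iint\psi(x)\psi'(x')\varrho(x,x')\,dx\,dx'$, so that $\E_0(Y)_2=\langle\varphi,\varphi\rangle$. Write $\varphi=\psi_1+\psi_2$, where $\psi_1$ lives on the cells with $n\vol(R)\ge1/K$ and $\psi_2$ on the others. Let $\mu_i=n\int\psi_i$. From \eqref{fibres}, \eqref{cell} and \eqref{same} we get
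\[
\langle\psi_1,\psi_1\rangle\le\big[(1-\tfrac12Q^{-50})(1+K^{-18})^2+Q^{-67}\big]\mu_1^2\le(1-Q^{-51})\mu_1^2 .
\]
The support of $\psi_2$ is covered by at most $10^d$ elementary grid boxes of order at least $s+90u$. The Cauchy--Schwarz inequality gives
\[
\langle\psi_2,\psi_2\rangle\le(1+3Q^{-29})(1-10^{-d})\mu_2^2\le(1-Q^{-1})\mu_2^2 .
\]
Therefore
\[
\langle\varphi,\varphi\rangle\le\mu^2-Q^{-51}\mu_1^2-Q^{-1}\mu_2^2+6Q^{-29}\mu_1\mu_2 .
\]
The last term is at most $Q^{-26}\mu_1\mu_2\le\frac12(Q^{-51}\mu_1^2+Q^{-1}\mu_2^2)$. Hence $\langle\varphi,\varphi\rangle\le(1-\frac14Q^{-51})\mu^2$, which implies \eqref{m2}.

\medskip\noindent
\emph{Variant D: the higher moments.} Let first $S=D$. We prove \eqref{m3} with $Q^{91}$ in place of $M$. This is clear if $|\bk|\ge s+90u$, since then $Y\le1$.

Otherwise put $l_j=\min\{s,k_j+s+90u-|\bk|\}$, and cut $E$ in direction $j$ into layers of width $b^{-l_j}$. The order of a layer lies between $s$ and $s+90u$. So a layer $E'$ contains at most $T\le T^3n\vol(E')$ points of the block, and at most one if $l_j<s$.

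Condition on the block and on the scrambling of the first $l_j$ digits of coordinate $j$, for all $j$. This determines which points lie in $E$. If $l_j<s$, these points have distinct prefixes in coordinate $j$. Hence all their remaining digits are independent and uniform, and $Y$ is a sum of independent indicators.

The set $D$ is the union of the boxes $D_j=\{x\in[0,\beta):x_j\ge\alpha_j\}$. By the bound for the layers, the conditional expected number of points in $D_j$ is at most
\[
T^3n(\beta_j-\alpha_j)\prod_{i\ne j}b^{-k_i}\prod_{i\ne j,\ k_i=s}\beta_ib^s\le T^3b^dn\vol(D_j)\le T^3b^d\mu .
\]
The conditional mean of $Y$ is thus at most $dT^3b^d\mu\le Q^{91}\mu$, which proves the claim.

Finally, let $S$ be the complement of $D$. Write $\varphi=\varphi_1+\varphi_2$ for the contributions of $[0,\alpha)$ and of the complement of $[0,\beta)$. The sum of $\varphi_2$ over the block is at most $n\sum_j(1-\beta_j)\le d\mu$. Let $e_r(\psi)$ be the $r$th elementary symmetric polynomial in the values of $\psi$ at the points of the block. The previous case applies to $[0,\alpha)$, so
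\[
\E_0\binom Yr=\E_0e_r(\varphi)\le\sum_{i=0}^r\E_0e_i(\varphi_1)\frac{(d\mu)^{r-i}}{(r-i)!}\le\frac{((Q^{91}+d)\mu)^r}{r!}.\qedhere
\]
\end{proof}

\subsection{Small test sets and all blocks}

A single block is a shifted digital net, and its higher correlations can be large. The next lemma shows that in a union of many independent blocks, the gain in the second moment outweighs them up to an order proportional to $K$. The proof uses J.~C.~P.~Miller's recurrence for powers of a power series, see \cite[Section~4.7]{Knu97}.

\begin{lemma}\label{amplify}
Let $Z$ be a sum of $K$ independent copies of a bounded $\mathbb N_0$-valued variable $Y$. Suppose that for some $x>0$ we have $\E Y\le x$, $\E(Y)_2\le(1-1/M)x^2$ and $\E(Y)_r\le(Mx)^r$ for $r\ge3$. Then
\[
\E(Z)_k\le(Kx)^k\exp\Big(-\frac{k(k-1)}{4MK}\Big)\qquad\text{for }k\le K/M^5.
\]
\end{lemma}

\begin{proof}
Put $w_0=w_1=1$, $w_2=1-1/M$ and $w_r=M^r$ for $r\ge3$. Let $A(z)=\sum_rw_rz^r/r!$, and write $A(z)^K=\sum_kc_k(Kz)^k/k!$. The polynomial $\E(1+z)^Y$ is dominated coefficientwise by $A(xz)$. Hence $\E(Z)_k\le c_k(Kx)^k$.

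Comparing coefficients in $A\cdot(A^K)'=KA'A^K$ yields
\[
c_k=\sum_{r=1}^k\Big(1-\frac{k-r}{rK}\Big)\binom{k-1}{r-1}\frac{w_r}{K^{r-1}}\,c_{k-r}.
\]
For $k\le K$ all terms are non-negative. Let $y=(k-1)/K\le M^{-5}$. The first term alone shows that $c_i\ge(1-y)c_{i-1}$ for $i\le k$. So $c_{k-r}\le(1-y)^{1-r}c_{k-1}$, and
\[
\frac{c_k}{c_{k-1}}\le1-y+\Big(1-\frac1M\Big)\frac y{1-y}+\sum_{r\ge3}\frac{M^r(2y)^{r-1}}{(r-1)!}
\le1-\frac yM+6M^3y^2\le1-\frac y{2M}.
\]
Multiplying these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Propositions~\ref{good} and~\ref{large}, it remains to prove \eqref{U} and \eqref{L} for $\mu<Q^8T$. If $Z\le1$ on $\mathcal G$, then \eqref{U} is trivial, and \eqref{L} reads $1-k\lambda\le(1-\lambda)^k$. So assume \eqref{m1}--\eqref{m3}. We use three facts.
\begin{itemize}
\item Conditioning on $\mathcal G$ increases the expectation of a non-negative variable by a factor of at most $\exp(2K^{-8})$.
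\item At most $KM$ points lie in the support of $\varphi$.
\item By Lemma~\ref{disc} and \eqref{zbar}, every cell has error at most $K^{0.6}$, and $|\bar Z-\nu|\le K^{0.6}$.
\end{itemize}

\medskip\noindent
\emph{Inequality \eqref{U} for $k\le K/M^5=K^{0.95}$.} We apply Lemma~\ref{amplify} under $\E_0$ with $x=(1+K^{-8})\mu$. Since $(N)_k\ge N^ke^{-k^2/N}$ and $N\ge K^{10}$, we get
\[
\frac{\E(Z)_k}{(N)_k}\le\lambda^k\exp\Big(3k^2K^{-8}-\frac{k(k-1)}{4MK}\Big)\le\lambda^k .
\]
For $k=2$ this gives the stronger bound
\begin{equation}\label{pair}
\PP(X_1,X_2\in S)\le(1-K^{-2})\lambda^2 .
\end{equation}

\medskip\noindent
\emph{Inequality \eqref{U} for $k>K^{0.95}$.} We may assume $k\le KM$. Write $\varphi=\varphi'+\varphi''$, where $\varphi'$ lives on the cells with $N\vol(R)\ge K^{0.8}$ and $\varphi''$ on the others. We now evaluate the elementary symmetric polynomials $e_i$ at all $N$ points.

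The sum of $\varphi'$ over the points is at most $\nu'=(1+K^{-0.2})\nu$. By Maclaurin's inequality,
\[
e_i(\varphi')\le\binom{KM}i\Big(\frac{\nu'}{KM}\Big)^i\le\frac{\nu'^{\,i}}{i!}\exp\Big(-\frac{i(i-1)}{2KM}\Big).
\]
At most $K^{0.81}$ points lie in the support of $\varphi''$. By \eqref{m3}, we also have $\E e_j(\varphi'')\le\E\binom Zj\le2(M\nu)^j/j!$. It follows that
\[
\E(Z)_k=k!\sum_{j\le K^{0.81}}\E\big[e_j(\varphi'')e_{k-j}(\varphi')\big]
\le2\nu'^{\,k}\exp\Big(-\frac{k^2}{8KM}\Big)\sum_{j\le K^{0.81}}(kM)^j .
\]
This is at most $\nu^k\exp(3K^{0.81}\ln K-K^{0.89}/8)\le\nu^k/e$. As $k^2\le N$, we have $(N)_k\ge N^k/e$, and \eqref{U} follows.

\medskip\noindent
\emph{Inequality \eqref{L} for $k\lambda\le K^{-2}$.} Bonferroni's inequalities and \eqref{pair} give
\begin{align*}
\PP(X_1,\dots,X_k\notin S)&\le1-k\lambda+\binom k2(1-K^{-2})\lambda^2\\
&\le1-k\lambda+\binom k2\lambda^2-\binom k3\lambda^3\le(1-\lambda)^k .
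\end{align*}

\medskip\noindent
\emph{Inequality \eqref{L} for $k\lambda>K^{-2}$.} Put $\theta=k/N$ and $z=\theta\mu=k\lambda/K>K^{-3}$. We have
\[
\frac{(N-Z)_k}{(N)_k}=\frac{(N-k)_Z}{(N)_Z}\le(1-\theta)^Z .
\]
By \eqref{tiny}, $(1-\lambda)^k\ge\exp(-k\lambda-k\lambda^2)\ge\exp(-Kz-K^{-8})$. So it suffices to show
\begin{equation}\label{goal}
\E(1-\theta)^Z\le\exp(-Kz-K^{-8}).
\end{equation}

If $z\le1/M$, then $(1-\theta)^Y\le1-\theta Y+\theta^2(Y)_2/2$, together with \eqref{m1} and \eqref{m2}, yields
\[
\E_0(1-\theta)^Y\le1-z+K^{-8}+\Big(1-\frac1M\Big)\frac{z^2}2
\le e^{-z}+\frac{z^3}6+K^{-8}-\frac{z^2}{2M}\le e^{-z}-\frac{z^2}{4M}.
\]
Hence $\E(1-\theta)^Z\le\exp(2K^{-8}-Kz-Kz^2/(4M))$. This implies \eqref{goal}, because $Kz^2/(4M)\ge K^{-6}$.

If $z>1/M$, then $\theta\bar Z\ge Kz-K^{0.6}\ge K/(2M)$. Given the basic cubes, the expectation of $(1-\theta)^Z$ is
\[
\prod_i\big(1-\theta\varphi(X_i)\big)\le\exp\Big(-\theta\bar Z-\frac{(\theta\bar Z)^2}{2KM}\Big)\le\exp\Big(-Kz+K^{0.6}-\frac K{8M^3}\Big).
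\]
Here we used $1-x\le e^{-x-x^2/2}$ and the Cauchy--Schwarz inequality. Since $K/M^3=K^{0.97}$, inequality \eqref{goal} holds again.
\end{proof}

\begin{remark}
The term $\log_bm$ in part~(ii) enters only through the union bound in Proposition~\ref{good}. Variant~C avoids it by using one shift for all blocks. For differences of boxes that argument breaks down: different parts of a thin shell can meet the same fibres of $\pi$, and then their counts are positively correlated in all blocks at once. It remains open whether $\gamma_{\DD}=1$ can be achieved in every dimension with $t$ independent of $m$.
\end{remark}

\end{document}
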